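# On the estimation of average treatment effects with competing risks when only the absolute risk model is correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average treatment effect on the absolute risk of an event in right-censored data with a competing risk. Even when the regression model for the absolute risk is correct, existing estimators need a second correct model, for the censoring or for event-free survival. We determine what can be achieved without either when a Fine–Gray model holds and each of $n$ covariate patterns is shared by $k$ subjects. For bounded hazards the minimax rate is
$$n^{-(2^{k-1}-1)/(2^k-1)}.$$
Thus pairs give $n^{-1/3}$ and triples give $n^{-3/7}$. We also find the exact rate for hazards that are Lipschitz in time, and show that no fixed set size and no finite smoothness in time restores the root-$n$ rate. The optimal estimator is a G-formula based on within-set censoring weights that are tapered on a cascade of time scales.

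## 1 Introduction

In a study with competing risks, the average treatment effect (ATE) is commonly defined as a difference between standardized absolute risks. It depends on the outcome distribution only through the cumulative incidence $F_1$ of the event of interest. One might therefore expect that a correct model for $F_1$ is enough to estimate it well. Without a competing risk this is so: a correct Cox model gives root-$n$ estimation however the censoring depends on the covariates.

Our motivation is Theorem 1 of Ozenne, Scheike, Stærk and Gerds (2020). Their augmented estimator is consistent if the censoring model $G$ is correct together with either $F_1$ or the propensity of treatment. If $G$ is wrong, they require correct models for both $F_1$ and the event-free survival function $S$. They point out that a Fine–Gray model for $F_1$ would accordingly have to be supplemented by a model for $S$. We ask whether replication can replace this second model. If $k$ subjects share each covariate pattern, how accurately can the ATE be estimated from a correct model for $F_1$ alone?

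Earlier approaches use additional information about the censoring or the competing event. Fine and Gray (1999) and He et al. (2016) model the censoring, and Mao and Lin (2017) model every cause. Scheike et al. (2026) exploit administrative censoring times that are known for all subjects. For many small strata or clusters, Zhou et al. (2011) pool the censoring distribution across strata, and Khanal et al. (2023) fit a marginal regression model to it.

Without such information we face an incidental parameter problem (Neyman and Scott, 1948). For $k=1$ we find the failure of uniform consistency that Robins and Ritov (1997) discovered in other models. Our main contribution is the exact rate for every $k\ge2$. In panel data it is known that a parameter can be identified without being root-$n$ estimable (Chamberlain, 2010), and moment conditions that remove incidental parameters exactly or approximately have been developed by Bonhomme (2012) and Dhaene and Weidner (2023). Our estimating equation is an approximate moment condition in this sense. We know of no earlier upper or lower bound on the rate in the present problem.

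Section 2 defines the model and Section 3 the estimator. Section 4 states the upper and lower bounds, which are proved in the appendix.

## 2 Competing risk setting

### 2.1 Notation and parameter of interest

Let $A\in\{0,1\}$ be the treatment, $W\in[-1,1]^d$ the baseline covariates ($d\geq 1$), and $X=(A,W)$. A subject has an event time $T$, an event type $\Delta\in\{1,2\}$ and a censoring time $C$, with $(T,\Delta)$ independent of $C$ given $X$. We record $\tilde T=T\wedge C$ and $\tilde\Delta=\Delta 1\{T\le C\}$. Follow-up ends at the horizon $\tau$, which we take to be $1$.

The data are $n$ independent and identically distributed *sets*. A set consists of one value of $X$ and $k$ subjects who are independent and identically distributed given $X$. The case $k=1$ is ordinary random sampling. Put $m=k-1$.

Given $X=x$, let $\lambda_1,\lambda_2$ be the cause-specific hazards, $\lambda^C$ the censoring hazard, and $\lambda$ the sum of the three. Write
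$$F_1(t|x)=P(T\le t,\Delta=1|x),\quad S(t|x)=P(T>t|x),\quad G(t|x)=P(C>t|x),$$
and let $f=\partial_tF_1$ and $R=SG$. Under the usual consistency, no-confounding and positivity assumptions, the ATE is
$$\Psi=E[F_1(1|1,W)-F_1(1|0,W)].$$

### 2.2 Modeling

Fix $M>1$ and an integer $\nu\ge0$. Let $\Theta$ be the set of pairs $(\beta,\Gamma)$ with $|\beta|_1\le M$ and $\Gamma$ absolutely continuous, $\Gamma(0)=0$, $M^{-1}\le\Gamma'\le M$. The model $\mathcal P_\nu$ consists of the distributions with the following properties.

1. For some $(\beta,\Gamma)\in\Theta$, $\;F_1(t|x)=1-\exp\{-\Gamma(t)e^{\beta^\top x}\}$ on $[0,1]$.
2. The eigenvalues of $\operatorname{Var}(X)$ are at least $M^{-1}$.
3. For every $x$, the hazards $\lambda_1,\lambda_2,\lambda^C$ and their first $\nu$ weak derivatives in $t$ are bounded by $M$ on $[0,1]$.

Thus $\nu=0$ means bounded hazards and $\nu=1$ means Lipschitz hazards. No regularity in $x$ beyond measurability is imposed on $S$ or $G$.

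Define $q=0$ for $k=1$, and
$$q=(1+\nu)(2^{k-1}-1)+\nu2^{k-2}\qquad\text{for }k\ge2.$$
Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k,\nu,d,M$.

## 3 Estimator for the average treatment effect

Let $k\ge2$. For a tuning parameter $\kappa\ge1$ define
$$b_j=\kappa^{-2^{j-1}}\quad(1\le j\le m),\qquad \varepsilon=\kappa^{-q}.$$
We shall repeatedly use the identities
$$b_j=b_1\cdot(b_1\cdots b_{j-1}),\qquad \varepsilon=b_m^\nu(b_1\cdots b_m)^{1+\nu}.\tag{1}$$
For the estimator we take $\kappa=n^{1/(2q+1)}$, so that $\kappa/n=\varepsilon^2$.

### 3.1 Censoring weights

Call the first subject of a set the *index subject*, and let $N(t)=1\{\tilde T\le t,\tilde\Delta=1\}$ be its counting process. The other $m$ subjects are its *companions*. Let $t_1\le\dots\le t_m$ be their observed exit times. Set $t_j=\infty$ for those still at risk at time 1, and $t_{m+1}=\infty$. Let $c_j$ indicate that the $j$th exit is a censoring.

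While the index subject is at risk, the reciprocal of the within-set Kaplan–Meier estimator of $G$ is $\prod_{t_j\le t}\{1+c_j/(m-j+1)\}$. By the classical martingale argument (Andersen et al., 1993), this weight compensates for censoring as long as some companion remains. Bias arises once they have all left. We therefore taper the weight as they leave, faster after each exit.

Let $\vartheta(s)=s^3(1-s)^5/6$ on $[0,1]$ and $\vartheta=0$ elsewhere. Put $\omega=\vartheta'''$, taken right-continuous, so that $\omega(0)=1$. Define
$$U(t)=\prod_{j:\,t_j\le t}\Big(1+\frac{c_j}{m-j+1}\Big)\,\omega\Big(\frac{t\wedge t_{j+1}-t_j}{b_j}\Big),\tag{2}$$
and let $K(t)=-U'(t)$ between exit times.

### 3.2 Outcome model and G-formula

The weight lost by tapering can be estimated by evaluating $K$ and $U$ at the index subjects' event times. Let $\mathbb P_n$ denote the average over sets. Let $\varphi$ range over the functions $1,\,2+x_1,\dots,2+x_{d+1}$. Divide $[0,1]$ into bins $I$ of length $h=1/\lceil\kappa/\varepsilon\rceil$. For $t\in I$ set
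$$\hat\alpha_\varphi(t)=\frac{\mathbb P_n[\varphi(X)\int_IK\,dN]}{\mathbb P_n[\varphi(X)\int_IU\,dN]},$$
with value zero if the denominator vanishes. Define
$$\hat N_\varphi(t)=\int_0^t\exp\Big(\int_0^s\hat\alpha_\varphi\Big)U(s)\,dN(s)$$
and
$$\hat Q_\varphi(t;\tilde\beta,\tilde\Gamma)=\mathbb P_n\Big[\varphi(X)\Big\{\hat N_\varphi(t)-\int_0^t\{1-\hat N_\varphi(s)\}e^{\tilde\beta^\top X}d\tilde\Gamma(s)\Big\}\Big].\tag{3}$$
This is the Fine–Gray residual for uncensored data, with $\hat N_\varphi$ in place of $N$.

Write $\|\cdot\|$ for the supremum over $t\in[0,1]$ and $\varphi$. Choose $(\hat\beta,\hat\Gamma)$ from a countable dense subset of $\Theta$ so that it minimizes $\|\hat Q\|$ to within $1/n$. With $\hat F_1$ the corresponding cumulative incidence, our estimator is
$$\hat\Psi=\mathbb P_n[\hat F_1(1|1,W)-\hat F_1(1|0,W)].$$

## 4 Asymptotic properties

### 4.1 Rate of convergence

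**Theorem 1.** *Let $k\ge2$ and $\nu\in\{0,1\}$. Then*
$$\sup_{P\in\mathcal P_\nu}E_P|\hat\Psi-\Psi|\lesssim n^{-q/(2q+1)}.$$

*Proof.* In outline, the weight survives $j$ exits only if the successive gaps are at most $b_1,\dots,b_j$. The bias is therefore $O(b_1\cdots b_m)$. For Lipschitz hazards, the vanishing moments of $\omega$ reduce it further. Stage $j$ contributes $b_j^{-2}b_1\cdots b_j/n=\kappa/n$ to the variance, so all stages cost the same. Appendices A and B give the full argument. ∎

### 4.2 Optimality

**Theorem 2.** *Let $k\ge1$ and $\nu\ge0$, and let $M$ exceed a constant depending only on $k$ and $\nu$. Then*
$$\inf_{\check\Psi}\sup_{P\in\mathcal P_\nu}E_P|\check\Psi-\Psi|\gtrsim n^{-q/(2q+1)},$$
*where the infimum is over all estimators. This remains true if treatment is randomized, $\beta$ and the law of $X$ are known, and $\Gamma$ is known up to one scalar parameter.*

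*Proof.* We perturb the hazards by random signs on the $m$ time scales $b_j$. The product of the signs produces a drift in $G$ that conceals a change in $F_1$. To leading order, the subjects of a set can detect this only if their exit times cluster on all the scales. A further randomization of the early censoring cancels that leading term. Appendix C gives the full argument. ∎

The minimax rate for $\nu\in\{0,1\}$ is thus exactly $n^{-q/(2q+1)}$, without logarithmic factors. The first exponents are:

| Subjects per set | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bounded hazards | 0 | 1/3 | 3/7 | 7/15 | 15/31 |
| Lipschitz hazards | 0 | 3/7 | 8/17 | 18/37 | 38/77 |

**Remark 1.** Theorem 1 also holds if $S$ and $G$ depend on an unobserved variable shared by the set, provided $F_1$ does not. One conditions on that variable together with $X$ throughout the proof.

**Remark 2.** The estimator can safeguard any other estimator, such as the augmented estimator of Ozenne et al. (2020). Project the latter onto the interval $\hat\Psi\pm\varepsilon\log n$. By Theorem 1 the result has worst-case risk $O(\varepsilon\log n)$ over $\mathcal P_\nu$. At each $P\in\mathcal P_\nu$ where the original estimator is root-$n$ consistent, the projection leaves it unchanged with probability tending to one.

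## 5 Discussion

The need for a model for $S$ when $G$ is misspecified is a property of the estimation problem, and a different augmentation term cannot remove it. Replication replaces that model in part. For bounded hazards, the gap between the optimal exponent and $1/2$ is $1/\{2(2^k-1)\}$, so each additional subject roughly halves it. By Theorem 2 a gap remains however many time derivatives the hazards have.

The exponents for bounded hazards also occur in the average regret of bandit algorithms with $k$ batches (Perchet et al., 2016). There, too, the costs of successive stages are balanced on a doubly exponential grid.

The results concern uniform performance, and they do not exclude faster rates when the hazards are smooth in the covariates. For $\nu\ge2$ we have not proved an upper bound that matches Theorem 2. Our estimator uses $M$ and $\nu$, and we have studied neither its limit distribution nor its finite-sample behavior.

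## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Fine, J. P. and Gray, R. J. (1999). A proportional hazards model for the subdistribution of a competing risk. *JASA* 94, 496–509.

He, P., Eriksson, F., Scheike, T. H. and Zhang, M.-J. (2016). A proportional hazards regression model for the subdistribution with covariates-adjusted censoring weight for competing risks data. *Scand. J. Statist.* 43, 103–122.

Khanal, M., Kim, S. and Ahn, K. W. (2023). Competing risks regression for clustered data with covariate-dependent censoring. Technical Report 74, Medical College of Wisconsin.

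Mao, L. and Lin, D. Y. (2017). Efficient estimation of semiparametric transformation models for the cumulative incidence of competing risks. *JRSS B* 79, 573–587.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Ozenne, B. M. H., Scheike, T. H., Stærk, L. and Gerds, T. A. (2020). On the estimation of average treatment effects with right-censored time to event outcome and competing risks. *Biom. J.* 62, 751–763. arXiv:1907.12912.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* 44, 660–681.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. W. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

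Scheike, T. H., Mirian, C., Yokota, I. and Cortese, G. (2026). The Ghosh-Lin and Fine-Gray models for a mix of administrative and random censoring. arXiv:2606.19892.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhou, B., Latouche, A., Rocha, V. and Fine, J. (2011). Competing risks regression for stratified data. *Biometrics* 67, 661–670.

## Appendix

### A Estimating equation

In Appendices A and B we may assume that $n$ is large, since the loss is at most 2.

**Lemma 1.** *Fix $x$ and put $u(t)=E[U(t)|x]$ and $v(t)=E[K(t)|x]$. The following hold uniformly in $x$ and $t$.*

1. *$|U|\lesssim1$, $u\gtrsim1$, $E[|K(t)|\mid x]\lesssim1$ and $E[K(t)^2|x]\lesssim\kappa$. The function $v$ has Lipschitz constant $O(\kappa)$.*
2. *$(Gu)'=-Gv-G\lambda^Cz_m$ for a function $z_m$ with $|z_m|\lesssim b_1$.*
3. *If $\nu\in\{0,1\}$ and the derivatives of $\psi$ of orders $0,\dots,\nu$ are $O(1)$, then $\int_0^1|\int_0^t\psi z_m|\,dt\lesssim\varepsilon$.*

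*Proof.* Let $D(t)$ be the number of companions who have left by time $t$. Put $\mu_j=R\{(m-j+1)\lambda+\lambda^C\}$. On $\{D(t)=j\}$, the density of $(t_1,\dots,t_j)$, weighted by the Kaplan–Meier factors in (2), is $R(t)^{m-j}\prod_{i\le j}\mu_i(t_i)$. Hence
$$u=\sum_{j=0}^mR^{m-j}z_j,\qquad v=\sum_{j=1}^mR^{m-j}v_j,$$
where $z_0=1$ and
$$z_j(t)=\int_0^t\omega\Big(\frac{t-s}{b_j}\Big)(\mu_jz_{j-1})(s)\,ds,\qquad
v_j(t)=-\frac1{b_j}\int_0^t\omega'\Big(\frac{t-s}{b_j}\Big)(\mu_jz_{j-1})(s)\,ds.$$

*Part 1.* By induction $|z_j|\lesssim b_1\cdots b_j$, so $u=R^m+O(b_1)\gtrsim1$. The kernel defining $v_j$ has total variation $O(1/b_j)$. By (1), the Lipschitz constant of $v_j$ is therefore $O(b_1\cdots b_{j-1}/b_j)=O(\kappa)$. On $\{D(t)=j\}$ we have $|K(t)|\lesssim1/b_j$, and $K(t)$ vanishes outside an event of probability $O(b_1\cdots b_j)$. The moment bounds follow from (1).

*Part 2.* We have $z_j'=\mu_jz_{j-1}-v_j$ and $R'=-\lambda R$. When $u$ is differentiated the terms containing $\lambda$ cancel, leaving $u'=-v+\lambda^C(u-z_m)$. Now use $G'=-\lambda^CG$.

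*Part 3.* For $\nu=0$ we already have $|z_m|\lesssim\varepsilon$. Let $\nu=1$. Extend each $\mu_j$ to a Lipschitz function on $\mathbb R$ supported in $[-1,2]$. Set $z_0=1_{[0,\infty)}$, and define $z_j$ on $\mathbb R$ by the same convolutions. Let $\bar z_j(t)=\int_0^tz_j$ and $\vartheta_j(t)=\vartheta(t/b_j)$.

Write $\|\cdot\|_1$ for the $L^1$ norm of a function or the total variation norm of a measure. Then $\|\vartheta_j^{(l)}\|_1\lesssim b_j^{1-l}$ for $0\le l\le4$, and
$$\bar z_j^{(l)}=b_j^3\,\vartheta_j^{(l+1)}*(\mu_jz_{j-1})'.$$
With $L_j=(b_1\cdots b_j)^2$ and $L_0=1$, we claim that
$$\|\bar z_j^{(l)}\|_1\lesssim b_j^{3-l}L_{j-1},\qquad0\le l\le3.\tag{4}$$
For $j=1$ this holds because $\mu_1z_0$ has bounded variation. For $j\ge2$ write
$$\bar z_j^{(l)}=b_j^3\big\{\vartheta_j^{(l+1)}*(\mu_j'z_{j-1})+\vartheta_j^{(l)}*(\mu_jz_{j-1}')'\big\}.$$
By induction, $\|\mu_j'z_{j-1}\|_1\lesssim L_{j-1}$ and $\|(\mu_jz_{j-1}')'\|_1\lesssim L_{j-2}=L_{j-1}/b_j$. This proves (4).

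In particular $\|\bar z_m\|_1\lesssim b_mL_m=\varepsilon$. Part 3 follows from $\int_0^t\psi z_m=\psi(t)\bar z_m(t)-\int_0^t\psi'\bar z_m$. ∎

We now define the population version of (3). Put $\rho=e^{\beta^\top x}(1-F_1)$, so that $f=\rho\Gamma'$ and $\rho'=-e^{\beta^\top x}f$. Let
$$Z_\varphi=E[\varphi\rho Gu],\qquad\alpha_\varphi=\frac{E[\varphi\rho Gv]}{Z_\varphi},\qquad B_\varphi(t)=\exp\int_0^t\alpha_\varphi .$$
By Lemma 1, $Z_\varphi\asymp1$, $|\alpha_\varphi|\lesssim1$, and $\alpha_\varphi$ has Lipschitz constant $O(\kappa)$. Define
$$N_\varphi(t)=\int_0^tB_\varphi U\,dN,\qquad V_\varphi(t,\tilde\beta)=E\big[\varphi e^{\tilde\beta^\top X}\{1-N_\varphi(t)\}\big].$$
Let $Q$ be (3) with $E$ and $N_\varphi$ in place of $\mathbb P_n$ and $\hat N_\varphi$. Given $X$, the index subject is independent of its companions, and $E[dN|X]=Gf\,dt$. Therefore
$$Q_\varphi(t;\tilde\beta,\tilde\Gamma)=\int_0^tB_\varphi Z_\varphi\,d\Gamma-\int_0^tV_\varphi(s,\tilde\beta)\,d\tilde\Gamma(s).\tag{5}$$

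**Lemma 2.** *$\|Q(\beta,\Gamma)\|\lesssim\varepsilon$, and $V_\varphi(t,\beta)\gtrsim1$ on $[0,1]$.*

*Proof.* Part 2 of Lemma 1 gives
$$(B_\varphi Z_\varphi)'=-B_\varphi E[\varphi e^{\beta^\top X}fGu]-B_\varphi E[\varphi\rho G\lambda^Cz_m].$$
The first term is $\partial_tV_\varphi(t,\beta)$, and $Z_\varphi(0)=V_\varphi(0,\beta)$. Hence
$$V_\varphi(t,\beta)-B_\varphi(t)Z_\varphi(t)=E\int_0^t\psi z_m,\qquad\psi=B_\varphi\varphi\rho G\lambda^C.$$
The right-hand side is $O(b_1)$ uniformly, which gives the lower bound on $V_\varphi$. By part 3 of Lemma 1 it is $O(\varepsilon)$ in $L^1[0,1]$, and (5) gives the bound on $Q$. ∎

### B Proof of Theorem 1

**Step 1: the estimating equation determines the parameter.** We show that for $(\tilde\beta,\tilde\Gamma)\in\Theta$,
$$|\tilde\beta-\beta|+\|\tilde\Gamma-\Gamma\|\lesssim\delta:=\|Q(\tilde\beta,\tilde\Gamma)-Q(\beta,\Gamma)\|.\tag{6}$$

The derivative $\partial_tV_\varphi(t,\tilde\beta)=-B_\varphi E[\varphi e^{\tilde\beta^\top X}fGu]$ is bounded and Lipschitz in $\tilde\beta$. Also $V_\varphi(0,\tilde\beta)\ge e^{-M}$. So $V_\varphi(\cdot,\tilde\beta)\gtrsim1$ on a fixed interval $[0,t_0]$. On this interval, integrate $1/V_\varphi(\cdot,\tilde\beta)$ by parts against the difference of the two functions $Q_\varphi$. By (5),
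$$\tilde\Gamma(t)=\int_0^t\frac{V_\varphi(s,\beta)}{V_\varphi(s,\tilde\beta)}\,d\Gamma(s)+O(\delta)=r_\varphi\Gamma(t)+O(t^2|\tilde\beta-\beta|+\delta),$$
where $r_\varphi=E[\varphi e^{\beta^\top X}]/E[\varphi e^{\tilde\beta^\top X}]$. Since $\Gamma(t)\ge t/M$,
$$|r_\varphi-r_1|\lesssim t|\tilde\beta-\beta|+\delta/t.$$

Let $\bar x(\beta)=E[Xe^{\beta^\top X}]/E[e^{\beta^\top X}]$. For $\varphi=2+x_l$ we have $r_\varphi/r_1=\{2+\bar x_l(\beta)\}/\{2+\bar x_l(\tilde\beta)\}$. The Jacobian of $\bar x$ is a tilted covariance matrix of $X$, with eigenvalues at least $e^{-2M}/M$. Hence
$$|\tilde\beta-\beta|\lesssim|\bar x(\tilde\beta)-\bar x(\beta)|\lesssim t|\tilde\beta-\beta|+\delta/t.$$
Taking $t$ to be a small constant gives $|\tilde\beta-\beta|\lesssim\delta$.

It follows that $\int_0^tV_1(s,\beta)\,d(\tilde\Gamma-\Gamma)(s)=O(\delta)$ on all of $[0,1]$. By Lemma 2, $1/V_1(\cdot,\beta)$ is bounded and Lipschitz. A second integration by parts proves (6).

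**Step 2: estimation of $\alpha_\varphi$.** We show that
$$E\Big[1\wedge\sup_t\Big|\int_0^t(\hat\alpha_\varphi-\alpha_\varphi)\Big|\Big]\lesssim\varepsilon.\tag{7}$$

Condition on the bin, if any, in which each index subject has an observed event of type 1. Let $n_I$ be the number of such events in bin $I$. Each bin has probability $\gtrsim h$, and $nh\asymp1/\varepsilon$. There are $O(\varepsilon^{-2})$ bins. By Chernoff's bound, $n_I\gtrsim nh$ for all $I$ outside an event of probability $O(\varepsilon)$, which we discard.

For a set whose index event lies in $I$, let $(K^\circ,U^\circ)$ be $\varphi(X)(K,U)$ evaluated at that event time. Conditionally, these pairs are independent, and identically distributed within each bin. By Lemma 1,
$$E|K^\circ|\lesssim1,\qquad E(K^\circ)^2\lesssim\kappa,\qquad|U^\circ|\lesssim1,\qquad EU^\circ\ge2c_0$$
for a constant $c_0>0$. Moreover, for $t\in I$,
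$$\alpha_I:=\frac{EK^\circ}{EU^\circ}=\frac{\int_I\alpha_\varphi Z_\varphi\,d\Gamma}{\int_IZ_\varphi\,d\Gamma}=\alpha_\varphi(t)+O(\kappa h),$$
and $\kappa h\le\varepsilon$.

Let $\bar K_I,\bar U_I$ be the sample means in bin $I$, and put
$$e_I=\frac{\bar K_I-\alpha_I\bar U_I}{\max(\bar U_I,c_0)}.$$
By Hoeffding's inequality, $e_I=\hat\alpha_\varphi-\alpha_I$ on every bin, except with probability $O(\varepsilon)$.

The $e_I$ are independent and $Ee_I^2\lesssim\kappa/n_I$. Each summand $K^\circ-\alpha_IU^\circ$ of the numerator has mean zero. Removing the same set's summand from $\bar U_I$ makes the denominator independent of it, and changes the reciprocal of the denominator by $O(1/n_I)$. Thus $|Ee_I|\lesssim1/n_I$. Doob's inequality now bounds the expected maximum of the absolute partial sums of the $he_I$ by
$$O\{(nh)^{-1}+(\kappa/n)^{1/2}\}=O(\varepsilon).$$
This proves (7).

**Step 3: conclusion.** We use the following maximal inequality. A uniformly bounded, suitably measurable class with polynomial uniform covering numbers satisfies $E\sup|\mathbb P_n-E|\lesssim n^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

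It applies to the classes $\varphi e^{\tilde\beta^\top X}$ and $\varphi e^{\tilde\beta^\top X}N_\varphi(t)$. Their members are products of a fixed bounded function, a Lipschitz parametric family and, in the second case, an indicator $1\{\tilde T\le t\}$. Together with (7) and $|U|\lesssim1$, this gives
$$E[1\wedge\Xi]\lesssim\varepsilon,\qquad\Xi=\sup_\Theta\|\hat Q-Q\|.$$

By the definition of the estimator,
$$\|Q(\hat\beta,\hat\Gamma)-Q(\beta,\Gamma)\|\le2\Xi+2\|Q(\beta,\Gamma)\|+1/n.$$
Since $\Theta$ is bounded, Lemma 2 and (6) yield $E\{|\hat\beta-\beta|+\|\hat\Gamma-\Gamma\|\}\lesssim\varepsilon$. Finally, $F_1(1|x)$ is Lipschitz in $(\beta,\Gamma(1))$, and averaging the true risk difference over the sample contributes $O(n^{-1/2})$. Hence $E|\hat\Psi-\Psi|\lesssim\varepsilon=n^{-q/(2q+1)}$. ∎

### C Proof of Theorem 2

We compare two mixtures, indexed by $\theta=\pm1$. The use of correlated random signs in two nuisance functions follows Robins et al. (2009). Attaching independent nuisance values to tiny covariate cells follows Robins and Ritov (1997).

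In this appendix $\kappa$ is a multiple of 8, chosen at the end. The numbers $b_j$ and $\varepsilon$ are defined from $\kappa$ as in Section 3, with $\varepsilon=1$ when $k=1$. We use two small constants, choosing first $\delta\le1/(2k)$ and then $\delta'$. They depend only on $k$ and $\nu$.

**Step 1: the two hypotheses.** Let $A$ be Bernoulli$(1/2)$ and independent of $W$, which is uniform. Take $\beta=(\log2,0,\dots,0)$. Fix a smooth nondecreasing function $\zeta$ that equals 0 on $(-\infty,0]$ and 1 on $[1/4,\infty)$. Put
$$\Gamma_\theta(t)=t/10+\theta\delta'\varepsilon\,\zeta(t-1/2).$$
Then $\Psi_\theta=e^{-\Gamma_\theta(1)}-e^{-2\Gamma_\theta(1)}$, so $\Psi_+-\Psi_-\gtrsim\varepsilon$.

Until Step 6 we work in one fixed treatment arm. Write its subdensities as $f_\theta=f_0e^{\theta\eta}$, where $f_0=(f_+f_-)^{1/2}$. The function $\eta$ is smooth, vanishes on $[0,1/2]$, and satisfies $|\eta'|=O(\delta'\varepsilon)$.

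We shall specify $G$ and $R$, both equal to 1 at time 0. The densities of an observed exit of type 0, 1 and 2 are then defined by
$$p_0=-RG'/G,\qquad p_1=Gf_\theta,\qquad p_2=-R'-p_0-p_1.\tag{8}$$
If these are positive, the hazards $p_0/R,\ p_1/R,\ p_2/R$ define a model with independent censoring. In it $S=R/G$ and $F_1'=S\lambda_1=f_\theta$, as required.

**Step 2: the first half of follow-up.** Fix distinct points $\gamma_0,\dots,\gamma_k\in[1-\delta,1]$. Let $\ell_0,\dots,\ell_k$ be their Lagrange weights for extrapolation to 0, and put $L=\sum|\ell_i|$. With probability $|\ell_i|/L$, set $\gamma=\gamma_i$ and $\varsigma=L\operatorname{sign}\ell_i$. Put $\sigma=1-\varsigma$. Then
$$E[\varsigma\,H(\gamma)]=H(0)\ \text{ for every polynomial $H$ of degree at most }k,\qquad E\sigma=0.\tag{9}$$

On $[0,1/2]$ define
$$G=e^{-t}\{1+(\gamma-1)\zeta(t)\},\qquad R=e^{-3t}\{1+(\gamma-1)\zeta(t)\zeta(1/2-t)\}.$$
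Here $p_0=-e^{-2t}G'$ on $[0,1/4]$ and $p_0=R$ on $[1/4,1/2]$. So all three densities are affine in $\gamma$ and free of $\theta$. At $t=1/2$ we have $G=\gamma e^{-t}$ and $R=e^{-3t}$.

**Step 3: the second half.** Suppose first that $k\ge2$. Partition $[1/2,1)$ into *level-$j$ cells* of length $b_j$, for $j=1,\dots,m$. The two *plateaus* of a cell are its parts in relative position $[1/8,3/8)$ and $[5/8,7/8)$. For $j<m$, each level-$j$ plateau is a union of level-$(j+1)$ cells. Give every cell an independent uniform sign, independent of $\gamma$. Let $\xi_j(t)$ be the sign of the level-$j$ cell containing $t$.

Choose a smooth 1-periodic function $w$, with $|w|\le1$, that vanishes near the integers and equals $1$ on the first plateau and $-1$ on the second. Choose a smooth 1-periodic function $\varpi$, supported in the interiors of the plateaus, with mean 1 on each. Put
$$a_j=b_j^{1+\nu},\qquad y_j(t)=\xi_j(t)w(t/b_j),\qquad s_j=\sum_{i\le j}a_iy_i.$$
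For $j<m$, let $\chi_j(t)$ indicate that $t$ lies in a plateau at each of the levels $1,\dots,j$, with $\chi_0=1$. Put $\chi_m(t)=\chi_{m-1}(t)\varpi(t/b_m)$.

Define
$$r_m(s)=\frac1{1+\delta s},\qquad r_{j-1}(s)=\frac{r_j(s+a_j)-r_j(s-a_j)}4.$$
Then
$$r_j(s)=2^{j-m}a_{j+1}\cdots a_m\int r_m^{(m-j)}(s+z)\,\pi_j(dz)\tag{10}$$
for a probability measure $\pi_j$ on $[-1,1]$. Since $r_m^{(m)}$ has constant sign, $|r_0(0)|\asymp a_1\cdots a_m$ for fixed $\delta$.

On each level-1 cell let $c(t)$ be the mean of $\eta'$ over that cell, divided by $r_0(0)$. By (1), $|c|=O(\delta'b_m^\nu)$. Put
$$g_j=c\,\chi_j\,y_1\cdots y_j\,r_j(s_j),\qquad0\le j\le m.$$
Whatever the sign of a level-$j$ cell, $y_j$ equals $+1$ on one of its plateaus and $-1$ on the other. Hence *$g_{j-1}$ is constant on each level-$j$ cell and equals the mean of $g_j$ over it.*

On $[1/2,1]$ define
$$R=e^{-3t}(1+\delta s_m),\qquad G=\gamma\exp\Big(-t-\theta\sigma\int_{1/2}^tg_m\Big).$$
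For $k=1$ use the same formulas with $s_0=0$ and $g_0=\eta'$.

The functions $G$ and $R$ are smooth on $[0,1]$. The derivatives of $s_m$ up to order $\nu+1$ are $O(1)$. For fixed $\delta$, those of $\sigma g_m$ up to order $\nu$ are $O(\delta')$, because for $k\geq2$ only the factor $\varpi(t/b_m)$ of $g_m$ varies on a level-$m$ plateau.

For small $\delta$ and $\delta'$, the hazards $(\lambda^C,\lambda_1,\lambda_2)$ are therefore uniformly close to $(1,\ f_0e^{2t},\ 2-f_0e^{2t})$, where $0.08\le f_0\le0.21$. They are positive and have $\nu$ bounded derivatives, uniformly in $\kappa$. The densities (8) are bounded away from zero.

**Step 4: expansion in the signs.** Let $k\ge2$ and fix $t\ge1/2$. Put $\mathcal E(t)=\int_{1/2}^tg_m-\eta(t)$. If $t_{(j)}$ is the left endpoint of the level-$j$ cell containing $t$, the averaging property gives
$$\mathcal E(t)=\int_{t_{(1)}}^t(g_0-\eta')+\sum_{j=1}^m\int_{t_{(j)}}^t(g_j-g_{j-1}).\tag{11}$$
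Thus the only signs on which $\mathcal E(t)$ depends are $\xi_j=\xi_j(t)$, $j\in[m]=\{1,\dots,m\}$.

For $J\subset[m]$ write $\xi_J,a_J,b_J$ for products over $J$, and put $\Pi=\xi_{[m]}$. Let $j(J)$ be the largest index not in $J$, with $j([m])=1$. For a function $F=\sum_JF_J\xi_J$ of the signs, define
$$\|F\|_a=\sum_J\frac{|F_J|}{a_J},\qquad\|F\|_*=\sum_J\frac{|F_J|}{b_m^\nu\,a_J\,b_{j(J)}}.$$
These norms satisfy
$$\|F\|_a\le\|F\|_*,\qquad\|F\tilde F\|_a\le\|F\|_a\|\tilde F\|_a,\qquad\|F\tilde F\|_*\le\|F\|_*\|\tilde F\|_a.\tag{12}$$
Indeed, let $J''$ be the symmetric difference of $J$ and $J'$. Then $a_Ja_{J'}=a_{J''}a_{J\cap J'}^2$, which gives the second inequality. The third needs $b_{j(J)}a_{J\cap J'}^2\le b_{j(J'')}$. This is clear if $J''=[m]$. Otherwise the index $j=j(J'')$ either lies in $J\cap J'$, so that $a_{J\cap J'}\le b_j$, or lies outside $J$, so that $j(J)\ge j$.

We claim that
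$$\|\Pi\mathcal E(t)\|_*\lesssim1.\tag{13}$$
The first term of (11) is deterministic and $O(b_1\varepsilon)$, so its contribution is $O(1)$. For the others, note that $\|\delta(s_j+z)\|_a\le1/2$ for $|z|\le1$. Expanding (10) in a power series shows that, on the level-$j$ cell containing $t$, both $\Pi g_j$ and $\Pi g_{j-1}$ have the form
$$b_m^\nu\,(a_{j+1}\xi_{j+1})\cdots(a_m\xi_m)\,F,\qquad\|F\|_a\lesssim1.$$
By (12) their $*$-norms are $O(1/b_j)$. They are integrated over a length at most $b_j$, which proves (13).

Now $p_1=\gamma e^{-t}f_0e^{\theta Y}$ with $Y=\varsigma\eta-\sigma\mathcal E$. Since $|\eta|\lesssim\varepsilon$, we have $\|\Pi\eta\|_a\lesssim1$ and $\|\eta^2\|_*\lesssim1$. By (12) and (13), $\|\Pi Y\|_a\lesssim1$ and $\|Y^2\|_*\lesssim1$. Both $\cosh Y-1$ and $\Pi(\sinh Y-Y)$ equal $Y^2$ times an entire function of $\Pi Y$. Consequently
$$e^{\theta Y}=1+\theta\varsigma\eta+I_1+\theta\Pi I_2,\qquad\|I_1\|_*+\|I_2\|_*\lesssim1,$$
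where $I_1$ and $I_2$ are free of $\theta$. Also, exactly,
$$p_0=R+\theta\sigma e^{-3t}c\,\chi_m\,y_1\cdots y_m .$$

Let $p_\theta(o)$ be the density of one subject's observation $o$. The dominating measure is Lebesgue measure on $[0,1]\times\{0,1,2\}$ plus a unit atom for remaining at risk at time 1. At that atom $p_\theta=e^{-3}$. By (8) and the last two displays, $p_\theta$ is a sum of $O(1)$ terms of the following kinds, with signs evaluated at the subject's exit time.

| Kind | Monomial | Coefficient (free of $\theta$ and of the signs) |
|---|---|---|
| base | $1$ | bounded, affine in $\gamma$ |
| linear, of level $j$ | $\xi_j$ | $O(b_j^\nu)$, free of $\gamma$ |
| parity | $\theta\Pi$ | $\sigma$ times a bounded function free of $\gamma$ |
| drift | $\theta$ | $\varsigma\gamma$ times an $O(\varepsilon)$ function free of $\gamma$ |
| remainder | $\xi_J$ or $\theta\Pi\xi_J$ | $O(b_m^\nu a_Jb_{j(J)})$ |

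Only the base term is present before time $1/2$ and at the atom.

**Step 5: distance between the mixtures.** Let $\bar p_\theta=E\prod_{l=1}^kp_\theta(o_l)$, where the expectation is over $\gamma$ and the signs. We show that
$$\|\bar p_+-\bar p_-\|_2^2\lesssim\varepsilon^2b_1.\tag{14}$$

Expand the product. Only terms with an odd number of $\theta$-factors contribute to the difference. There are $O(1)$ of them, so we may treat each separately.

Attach a set to some of the factors: $\emptyset$ to a parity factor, $[m]$ to a drift factor, and $J$ to a remainder factor. Every $\theta$-factor then has monomial $\theta\Pi\xi_J$, where $J$ is its set. Every factor with set $J$ has coefficient $O(a_J)$. Let $\mathcal D$ consist of the levels that belong to none of the attached sets.

Take $j\in\mathcal D$. A level-$j$ sign occurs in every $\theta$-factor, and otherwise only in linear factors of level $j$. Since the number of $\theta$-factors is odd, some level-$j$ cell contains an odd number of their exit times. The expectation therefore vanishes unless the following holds:

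$(\ast)$ For each $j\in\mathcal D$, some linear factor of level $j$ has its exit time within $b_j$ of the exit time of a $\theta$-factor.

Different levels constrain different linear factors. Integrating over their exit times first shows that $(\ast)$ holds on a set of measure $O(b_{\mathcal D})$. There are four cases.

*(a) There is a remainder factor.* Let its set be $J$, and put $j=j(J)$. If the expectation is not identically zero, the linear factors required by $(\ast)$ are present. The product of the coefficients is then
$$O\Big(b_m^\nu\,b_j\prod_{i\notin\mathcal D}a_i\prod_{i\in\mathcal D}b_i^\nu\Big)=O(\varepsilon b_j/b_{\mathcal D}).$$
The squared $L^2$ norm is thus $O(\varepsilon^2b_j^2/b_{\mathcal D})$. Since $\mathcal D\subset\{1,\dots,j\}$, (1) gives $b_{\mathcal D}\ge b_1\cdots b_j=b_j^2/b_1$. This yields $O(\varepsilon^2b_1)$.

*(b) There is no remainder factor and there are at least two drift factors.* The squared norm is $O(\varepsilon^4)$, and $\varepsilon\le b_1$.

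*(c) There is no remainder factor and there is exactly one drift factor.* The term is $O(\varepsilon)$. If some factor contains a sign, the expectation vanishes unless two exit times share a level-1 cell. That set has measure $O(b_1)$. If no factor contains a sign, the other $k-1$ factors are base terms. The term is then $\varsigma$ times a polynomial in $\gamma$ of degree at most $k$ that vanishes at 0, and its expectation is zero by (9).

*(d) There are no remainder or drift factors.* Now $\mathcal D=[m]$, so $(\ast)$ requires $m=k-1$ linear factors. The last factor is a parity factor. The term depends on $\gamma$ only through $\sigma$, and its expectation is zero by (9).

This proves (14). Since $\bar p_-\gtrsim1$,
$$\chi^2(\bar p_+,\bar p_-)\lesssim\varepsilon^2b_1=\kappa^{-(2q+1)}.\tag{15}$$

For $k=1$ we have $p_0=e^{-3t}(1+\theta\sigma\eta')$ and $p_1=\gamma e^{-t}f_0e^{\theta\varsigma\eta}$ on $[1/2,1]$. By (9), $E\sigma=0$ and $E[\gamma\sinh(\varsigma\eta)]=E[\gamma\varsigma]\sinh(L\eta)/L=0$. Thus $\bar p_+=\bar p_-$, and (15) holds in this case too.

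**Step 6: conclusion.** Divide the range of the first coordinate of $W$ into $4n^2$ equal intervals. Attach an independent copy of $\gamma$ and of all the signs to each interval. Define the hazards at each $x$ by the construction above, using the treatment arm of $x$ and the copy attached to its interval. For $M$ large enough, this gives for each $\theta$ a prior on $\mathcal P_\nu$ under which $\Psi=\Psi_\theta$.

The covariates have the same law under both priors. With probability at least $3/4$, the $n$ sets fall in distinct intervals. Given such covariates, the sets are independent, each with the density $\bar p_\theta$ of its arm.

Take $\kappa$ to be a multiple of 8 between $C_0n^{1/(2q+1)}$ and $2C_0n^{1/(2q+1)}$, with $C_0$ a large constant. By (15), the $\chi^2$ divergence between the two conditional laws of the sample is at most
$$\exp\{O(n\kappa^{-(2q+1)})\}-1\le1/4.$$
Their total variation distance is then at most $1/4$. The distance between the unconditional laws is at most $1/2$. Hence every estimator satisfies
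$$\sup_{P\in\mathcal P_\nu}E_P|\check\Psi-\Psi|\ge\tfrac12\sum_{\theta=\pm1}E_\theta|\check\Psi-\Psi_\theta|\ge\tfrac14(\Psi_+-\Psi_-)\gtrsim\varepsilon\asymp n^{-q/(2q+1)}.$$
Throughout, $\beta$ and the law of $X$ were fixed, and $\Gamma$ varied only in the coefficient of $\zeta(t-1/2)$. This proves the last assertion of the theorem. ∎
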